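# Augmented l_1 Minimization with a Nearly Optimal Number of Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract** - The robust null space property can replace the restricted isometry property in the stability theory of the augmented l_1 model. This paper determines, up to logarithmic factors, how many products with $A$ and $A^T$ are needed for sparse recovery when the $m\times n$ matrix $A$ has this property and columns of norm at most one. Other computation is not counted. Let $\tau$ be the robustness constant, and let the submatrix on the support of a $k$-sparse signal have spectral norm at most $\Lambda$. For noiseless data and relative accuracy $2^{-\ell}$, the answer is $\min\{k,\ \tau\Lambda\ell,\ (\tau^2k\ell^2)^{1/3}\}$, provided that $\tau$, $\ell$ and $m/(k\ln(en/k))$ exceed constants. The last two bounds are attained by sequences of augmented l_1 models, which also tolerate arbitrary noise. The lower bound holds for randomized algorithms that are told the support.

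**Index Terms** - Compressed sensing, robust null space property, linearized Bregman iteration, matrix-vector complexity, Weibull matrix

## 1. Introduction

The basic problem of compressed sensing is to recover a nearly $k$-sparse vector $x^0$ from
$$y=Ax^0+\zeta,$$
where $A\in\mathbb R^{m\times n}$, $k\le m\le n$, and $\zeta$ is noise. The linearized Bregman iteration [23] uses one product with $A$ and one with $A^T$ per step, and solves the augmented l_1 model
$$\min_x\ \|x\|_1+\frac1{2\alpha}\|x\|_2^2\quad\text{subject to}\quad Ax=y. \tag{1.1}$$
Lai and Yin [17] proved recovery guarantees for this model under the restricted isometry property. Li and Zhang [18] treated Weibull matrices, which may lack that property at the optimal number of measurements. They relied on Foucart's result [9] that these matrices have the robust null space property
$$\|x_{[k]}\|_2\le\tau\|Ax\|_2+\rho\,\frac{\sigma_k(x)}{\sqrt k}\quad\text{for all }x\in\mathbb R^n. \tag{1.2}$$
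Here $0<\rho<1$, $x_{[k]}$ is a best $k$-term approximation of $x$, and $\sigma_k(x)=\|x-x_{[k]}\|_1$.

We ask what the weaker hypothesis costs in iterations. Call $A$ *admissible* if it satisfies (1.2) and its columns $a_j$ satisfy $\|a_j\|_2\le1$. This forces $\tau\ge1$. An algorithm receives $y$ and the parameters, and accesses $A$ only through *products* $Au$ and $A^Tw$. All other computation is exact and is not counted.

Under the restricted isometry property, $O(\ell)$ products give accuracy $2^{-\ell}$ [3]. Such rates are also known under restricted strong convexity and smoothness [1], and for subexponential matrices [10]. These results use upper bounds on $Ax$ for all sparse $x$, which (1.2) does not supply. The semi-random theory of [15] assumes a restricted isometry after reweighting the rows. Without upper bounds one can restart a first-order method [5,20], but the usual counts then grow with the spectral norm $\|A\|$ of the whole matrix or with $\sqrt k$.

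The closest result is due to Karmarkar, O'Carroll and Sidford [14]. They solve l_1-l_2 matrix games to accuracy $\varepsilon$ with $\varepsilon^{-2/3}$ products up to logarithms, matching the deterministic lower bound of Kornowski and Shamir [16]. Restarting their method gives $(\tau^2k)^{1/3}\ell$ products for our problem, again up to logarithms.

Below, $L=\ln(3n)$, $\|x\|_*=\max\{\|x\|_2,\|x\|_1/\sqrt k\}$, and $A_S$ is the submatrix with columns in $S$. The positive constants $c,C$ depend only on $\rho$, and $\ell$ is a positive integer. Our first theorem shows that an upper bound is needed on the true support only.

**Theorem 1.1.** Let $A$ be admissible and $\Lambda\ge1$. Let $x^0$ be supported on an unknown set $S$ with $|S|\le k$ and $\|A_S\|\le\Lambda$, and let $\zeta$ be arbitrary. There is a randomized algorithm which uses at most $C\tau\Lambda\ell L^{11}$ products and, with probability at least $1-n^{-\ell}$, returns $x^*$ with
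$$\|x^*-x^0\|_*\le C\tau\big(\|\zeta\|_2+2^{-\ell}\|y\|_2\big).$$

**Theorem 1.2.** Let $A$ be admissible and $\ell\le k$. There is a deterministic algorithm which uses at most $C(\tau^2k\ell^2)^{1/3}L^{4/3}$ products and, for all $x^0\in\mathbb R^n$ and all $\zeta$, returns $x^*$ with
$$\|x^*-x^0\|_*\le C\Big(\frac{\sigma_k(x^0)}{\sqrt k}+\tau\|\zeta\|_2+2^{-\ell}\tau\|y\|_2\Big).$$

Neither algorithm needs the noise level. The exponent $1/3$ at fixed accuracy already follows from [14]. The gain in Theorem 1.2 is $\ell^{2/3}$ in place of $\ell$.

**Theorem 1.3.** Let $\tau\ge2$, $\Lambda\ge1$, $\tau\Lambda\ge4000$ and $\ell\ge50$. Assume that an admissible $(m-k)\times(n-k)$ matrix exists. Let $N^*$ be the least number of products with which a randomized algorithm achieves $\|x^*-x^0\|_2\le2^{-\ell}\|x^0\|_2$ with probability at least $2/3$, for all $A,x^0$ as in Theorem 1.1 and $\zeta=0$. Then
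$$cN_0\le N^*\le CN_0L^{12},\qquad N_0=\min\big\{k,\ \tau\Lambda\ell,\ (\tau^2k\ell^2)^{1/3}\big\}.$$
The lower bound holds even if $S$ is given to the algorithm.

Thus not knowing the support costs only logarithmic factors, however large the sparse singular values of $A$ are elsewhere.

**Remark 1.4.** The existence assumption in Theorem 1.3 holds when $m\ge Ck\ln(en/k)$: take a normalized Rademacher matrix [11, Theorems 6.13 and 9.2]. For $\Lambda\ge\sqrt k$, every support is allowed. By the matrix Chernoff bound [21, Theorem 2.2], all but a fraction $1/n$ of the supports of size $k$ satisfy $\|A_S\|^2\le6k\|A\|^2/n+2\log_2n$. If the rows of an admissible $A$ are orthogonal and of equal length, then $\|A\|^2\le n/m$. In that case $C\tau\ell L^{12}$ products suffice on all these supports.

Our iterates minimize augmented l_1 functions under aggregated constraints, as in the cut-and-project view of the linearized Bregman iteration [6]. Keeping all earlier constraints with an entropic term is the idea of totally corrective boosting [22]. Dyadic decompositions of the path of iterates also appear in [14], and our block schedule is the binary counter of [2]. Lemma 3.1 adapts spectral filtering from robust statistics [8,12]. Section 5 adapts the argument of [4] that the unexplored part of a Wishart matrix is again Wishart. Lower bounds for linear systems in terms of the condition number alone are given in [7].

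## 2. Robust Null Space Property and Augmented Models

Put $\lambda=2\tau$, $B=6/(1-\rho)$, and
$$\Psi(x)=\frac{\|x\|_1}{\sqrt k}+\lambda\|y-Ax\|_2,\qquad \mathcal E(x)=\frac{\sigma_k(x)}{\sqrt k}+\lambda\|y-Ax\|_2,\qquad \eta=\mathcal E(x^0).$$
The algorithms decrease $\Psi$ and use the computable quantity $\mathcal E$ to verify progress. The following is a form of the standard error bound [11, Theorem 4.25].

**Lemma 2.1.** Suppose that (1.2) holds. For every $x$:

(a) $\|x-x^0\|_*\le B\max\{\mathcal E(x),\eta\}$.

(b) If $\Psi(x)\le\Psi(x^0)+\delta$ and $\eta\le\delta$, then $\mathcal E(x)\le3B\delta$.

**Proof.** Let $h=x-x^0$ and $D=\sigma_k(h)/\sqrt k+\tau\|Ah\|_2$. By (1.2), $\|h_{[k]}\|_2\le D$. Hence $\|h\|_1\le2\sqrt kD$ and $\|h\|_*\le3D$. If $S$ indexes the $k$ largest entries of $x^0$, then
$$\|x\|_1-\|x^0\|_1+2\sigma_k(x^0)\ge\|h_{S^c}\|_1-\|h_S\|_1\ge(1-\rho)\sigma_k(h)-\tau\sqrt k\|Ah\|_2 .$$
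Since $\|y-Ax\|_2\ge\|Ah\|_2-\|y-Ax^0\|_2$, we obtain
$$\Psi(x)-\Psi(x^0)+2\mathcal E(x^0)\ge(1-\rho)D. \tag{2.1}$$
This also holds with $x$ and $x^0$ exchanged. Adding the two inequalities gives (a). Part (b) follows from (2.1) and $\mathcal E(x)\le\eta+4D$. ∎

The next lemma is the classical Rademacher–Menshov argument.

**Lemma 2.2.** Let $f_0,\dots,f_T$ be vectors with $\|f_t-f_s\|_2^2\le v_t-v_s$ for $s<t$. Then
$$\sum_j\max_t\,(f_{tj}-f_{0j})^2\le\log_2^2(2T)\,(v_T-v_0).$$

**Proof.** Write $(0,t]$ as a union of dyadic intervals of distinct lengths. There are at most $\log_2(2T)$ lengths. By the Cauchy–Schwarz inequality, the $j$th maximum is at most $\log_2(2T)$ times the sum of the squared increments of coordinate $j$ over all dyadic intervals in $(0,T]$. After summing over $j$, each length contributes at most $v_T-v_0$. ∎

We replace the quadratic term in (1.1) by an entropic one. For $u\in\mathbb R$ let
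$$\psi(u)=|u|+1/n,\qquad \phi(u)=\psi(u)\ln\big(en\psi(u)\big).$$
Then $\phi$ is convex, $\phi''=1/\psi$ away from $0$, and $\phi\ge\psi$. Moreover $\phi\le2L\psi$ on $[-1,1]$.

**Lemma 2.3.** Let $H_0\le\dots\le H_T$ be continuous convex functions on a compact convex subset of $\mathbb R^n$, and let $0\le\theta_{0j}\le\dots\le\theta_{Tj}$. Let $u_t$ minimize
$$F_t(u)=H_t(u)+\sum_j\theta_{tj}\phi(u_j).$$
Put $V_t=F_t(u_t)$ and $\mu_{tj}=\max_{s\le t}\theta_{sj}\psi(u_{sj})$. Then, with $0/0=0$, for $s<t$,
$$\sum_j\frac{(\theta_{tj}u_{tj}-\theta_{sj}u_{sj})^2}{\mu_{tj}}\le3(V_t-V_s), \tag{2.2}$$
$$\|\mu_t\|_1\le2\|\mu_0\|_1+6\log_2^2(2t)\,(V_t-V_0). \tag{2.3}$$

**Proof.** Write $\psi_{tj}=\psi(u_{tj})$, and define $d_j,e_j\ge0$ by
$$d_j^2=(\theta_{tj}-\theta_{sj})\psi_{tj},\qquad e_j^2=\frac{\theta_{sj}(u_{tj}-u_{sj})^2}{2\max\{\psi_{sj},\psi_{tj}\}}.$$
We have $F_t(u_t)-F_s(u_t)\ge\sum d_j^2$. Strong convexity on the segment $[u_s,u_t]$ and the minimality of $u_s$ give $F_s(u_t)-F_s(u_s)\ge\sum e_j^2$. Hence $\sum(d_j+\sqrt2e_j)^2\le3(V_t-V_s)$.

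Changing first $\theta$ and then $u$, we find
$$|\theta_{tj}u_{tj}-\theta_{sj}u_{sj}|\le\sqrt{\mu_{tj}}\,(d_j+\sqrt2e_j),\qquad \Big|\sqrt{\theta_{tj}\psi_{tj}}-\sqrt{\theta_{sj}\psi_{sj}}\Big|\le d_j+\sqrt2e_j .$$
The first inequality proves (2.2). The second, with Lemma 2.2, proves (2.3). ∎

## 3. Signals with a Well Conditioned Support

We first assign prices to the columns. Dividing by the prices removes the large singular values, while every well conditioned set of columns remains cheap.

**Lemma 3.1.** Suppose that $\|a_j\|_2\le1$ for all $j$. Let $q=\lceil L\rceil$ and $P=\lceil12(4q+5)L\rceil$. Given $b\in[0,\infty)^n$, a randomized procedure with $(2q+1)P$ products finds numbers $c_j\in[1/n,1+P]$ such that, for each set $S$:

(a) $\sum_{j\in S}c_j\le1+P\|A_S\|^2$.

(b) With probability at least $1-(3n)^{-3}$,
$$\Big\|\sum_j\min\{1,b_j/c_j\}\,a_ja_j^T\Big\|\le128K,\qquad K=\frac1n+\|A_S\|^2+\sum_{j\notin S}b_j .$$

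**Proof.** Start with $c_j=1/n$ and repeat the following $P$ times. Put
$$\pi_j=b_j/\max\{b_j,c_j\},\qquad M=\sum_j\pi_ja_ja_j^T,\qquad v=M^qg,$$
where $g$ is a fresh standard Gaussian vector. If $v\ne0$, add $\langle a_j,v\rangle^2/\|v\|_2^2$ to each $c_j$. Part (a) is immediate.

For (b), consider one round, and use primes for the updated quantities. Let
$$s_j=\|M^qa_j\|_2^2,\qquad Z=\operatorname{tr}M^{2q},\qquad \Phi=\operatorname{tr}M^{2q+1}=\sum_j\pi_js_j.$$
We have $0\preceq M'\preceq M$. If $e$ is a unit eigenvector of $M'$ with eigenvalue $\xi$, Jensen's inequality gives $\langle e,M^{2q}e\rangle\ge\xi^{2q}$. Therefore
$$\Phi'\le\operatorname{tr}(M^{2q}M')=\sum_j\pi_j's_j .$$

Suppose that $s_j>32Z\max\{b_j,c_j\}$. The events $\langle a_j,v\rangle^2\ge s_j/4$ and $\|v\|_2^2\le4Z$ have probabilities at least $0.6$ and $0.75$. So both hold with probability at least $1/3$, and then $\pi_j'\le\pi_j/2$. Thus $\mathbb E\pi_j'\le\frac56\pi_j$.

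The remaining indices contribute to $\Phi$ at most
$$\sum_{j\in S}s_j+32Z\sum_{j\notin S}b_j\le32ZK .$$
Since $M$ has rank at most $n$, Hölder's inequality gives $Z\le n^{1/(2q+1)}\Phi^{2q/(2q+1)}\le2\Phi/\|M\|$. If $\|M\|>128K$, the remaining indices therefore contribute at most $\Phi/2$, and $\mathbb E\Phi'\le\frac{11}{12}\Phi$.

Initially $\Phi\le n^{2q+1}$. If (b) fails, then $\|M\|>128K$ in every round, and the final $\Phi$ exceeds $n^{-(2q+1)}$. By Markov's inequality this has probability at most $(11/12)^Pn^{4q+2}\le(3n)^{-3}$. ∎

**Proposition 3.2.** Under the assumptions of Theorem 1.1, let $z$ and $R>0$ be given, with $\mathcal E(z)\le R$ and $\eta\le R/(6B)$. With $C\tau\Lambda L^{11}$ products one finds $\bar x$ such that $\mathcal E(\bar x)\le R/2$ with probability at least $1-1/(4n)$.

**Proof.** Rescale so that $(B+1)R=1$, and put $\delta=1/(12B(B+1))$. Then $\eta\le2\delta$. By Lemma 2.1(b), it suffices to achieve
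$$\Psi(\bar x)\le\Psi(x^0)+2\delta. \tag{3.1}$$
Set
$$\Lambda_1=25B\sqrt P\,\Lambda,\qquad\kappa=\lambda\Lambda_1,\qquad\varepsilon=\frac{\delta}{C_1L^{7/2}},\qquad T=\Big\lceil\frac{C_2\kappa L^3}{\varepsilon\delta}\Big\rceil ,$$
with sufficiently large constants $C_1,C_2$. Thus $T\le C\tau\Lambda L^{15/2}$. If $T>n$, read all of $A$ and minimize $\Psi$.

Assume now that $T\le n$. We will call Lemma 3.1 at most $T+1$ times and use $O(T)$ further products, which is within the stated bound. With probability at least $1-1/(4n)$ all calls satisfy (b) for the sets specified below. We argue on this event.

*Step 1: Cleaning the center.* Lemma 2.1(a) gives $\|z-x^0\|_*\le BR$. Apply Lemma 3.1 with $b_j=2P\Lambda^2z_j^2/R^2$, and let $W=\{j:b_j\ge c_j\}$. For the true support $S$, parts (a) and (b) give
$$\|z_{S\setminus W}\|_2\le R,\qquad\|A_W\|^2\le128(1+\Lambda^2+2PB^2\Lambda^2).$$
Replace $z$ by $z_W$. Then $h=x^0-z$ is supported on $S'=S\cup W$, and
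$$\|h\|_*\le1,\qquad\|A_{S'}\|\le\Lambda_1,\qquad\|y-Az\|_2\le2\Lambda_1. \tag{3.2}$$

*Step 2: The iteration.* Define
$$\mathcal L(u,w)=\|z+u\|_1/\sqrt k+\langle w,\,y-Az-Au\rangle ,$$
so that $\Psi(z+u)=\max_{\|w\|_2\le\lambda}\mathcal L(u,w)$. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. Put $w_1=0$, $\mu_0=0$ and $V_0=\|z\|_1/\sqrt k-1$. For $t=1,\dots,T$, do the following.

1. Form the weights
$$\omega_{tj}=\frac1{\sqrt k}+\frac1\kappa\max_{1\le s\le t}|\langle a_j,w_s\rangle|+\frac1{\Lambda_1}\Big(\sum_{1\le s<t}\|\beta_s\|_1c_{sj}\Big)^{1/2}. \tag{3.3}$$
Let $u_t$ be a minimizer, and $V_t$ the minimum, of
$$F_t(u)=\max_{1\le s\le t}\mathcal L(u,w_s)+\varepsilon\sum_j\omega_{tj}\phi(u_j),\qquad\|u\|_*\le1 .$$

2. Put $\mu_{tj}=\max\{\mu_{t-1,j},\,\varepsilon\omega_{tj}\psi(u_{tj})\}$ and $\beta_t=\mu_t-\mu_{t^-}$. Obtain $c_{tj}$ from Lemma 3.1 with $b=\beta_t/(n\|\beta_t\|_1)$, taking $b=0$ if $\beta_t=0$.

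3. Define $\omega'_{tj}$ by (3.3) with the sum extended to $s\le t$. Put $\tilde u_{tj}=u_{tj}\omega_{tj}/\omega'_{tj}$, and compute $A\tilde u_t$.

4. Let $w_{t+1}$ be the shortest vector in
$$\{w:\ \|w\|_2\le\lambda,\ \ \mathcal L(\tilde u_s,w)\ge V_s+\delta\ \text{ for }1\le s\le t\},$$
and compute $A^Tw_{t+1}$. If the set is empty, stop and return a minimizer $\bar x$ of $\Psi$ on $z+\operatorname{conv}\{\tilde u_1,\dots,\tilde u_t\}$.

Note that $\omega_{tj}\le\omega'_{tj}\le\omega_{t+1,j}$. Lemma 2.3 applies with $\theta_{tj}=\varepsilon\omega_{tj}$, $\theta_{0j}=0$ and $H_0\equiv V_0$. The convex sets in item 4 are nested, so
$$\|w_t-w_s\|_2^2\le\|w_t\|_2^2-\|w_s\|_2^2\qquad(s<t). \tag{3.4}$$

*Step 3: The true signal stays cheap.* We claim that
$$V_t\le\Psi(x^0)+\delta\le V_0+3. \tag{3.5}$$
The second inequality follows from (3.2) and $\eta+\delta\le1$.

For the first, assume inductively that $V_{t-1}\le V_0+3$. By (2.3), $\|\mu_{t-1}\|_1\le CL^2$. Intervals $(s^-,s]$ of equal length are disjoint, so $\sum_{s<t}\|\beta_s\|_1\le CL^3$. By Lemma 3.1(a), the third term of (3.3) has l_2 norm at most $CL^{5/2}$ on $S'$. By (3.4) and Lemma 2.2 applied to $A_{S'}^Tw_s$, the second term has l_2 norm at most $CL$ on $S'$. Each single weight is at most $CL^{5/2}$, since $c_{sj}\le1+P$. Using $\|h\|_*\le1$, we get
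$$\sum_j\omega_{tj}\phi(h_j)\le2L\sum_j\omega_{tj}\big(|h_j|+1/n\big)\le C_1L^{7/2}.$$
The constants here do not depend on $\varepsilon$ or $T$, and this fixes $C_1$. Hence $V_t\le F_t(h)\le\Psi(x^0)+\delta$, which proves (3.5). The same estimates now give
$$\|\mu_t\|_1\le CL^2,\qquad\omega'_{tj}\le CL^{5/2}. \tag{3.6}$$

If the iteration stops at time $t$, then $\max_{\|w\|_2\le\lambda}\min_s\mathcal L(\tilde u_s,w)\le V_t+\delta$. The minimax theorem and convexity in $u$ give $\Psi(\bar x)\le V_t+\delta$. So (3.1) holds.

*Step 4: The iteration stops.* Suppose that $w_{T+1}$ exists. We have $\mathcal L(u_t,w_t)\le V_t$ and $\mathcal L(\tilde u_t,w_{t+1})\ge V_t+\delta$. Summing the differences gives
$$\delta T\le\langle w_{T+1},y-Az\rangle+\Sigma_1-\Sigma_2, \tag{3.7}$$
where
$$\Sigma_1=\sum_t\big(\mathcal L(\tilde u_t,w_t)-\mathcal L(u_t,w_t)\big),\qquad\Sigma_2=\sum_t\langle w_{t+1}-w_t,A\tilde u_t\rangle .$$
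The first term of (3.7) is at most $2\kappa$. Since $k^{-1/2}+|\langle a_j,w_t\rangle|\le\kappa\omega_{tj}$, (3.6) yields
$$\Sigma_1\le\kappa\sum_{t,j}\omega_{tj}|u_{tj}|\Big(1-\frac{\omega_{tj}}{\omega'_{tj}}\Big)\le\frac\kappa\varepsilon\sum_j\mu_{Tj}\ln\frac{\omega'_{Tj}}{\omega_{1j}}\le\frac{C\kappa L^3}\varepsilon. \tag{3.8}$$

To estimate $\Sigma_2$, let $\mathcal B(t)$ be the set of nonzero terms of $t,t^-,(t^-)^-,\dots$. It has at most $\log_2(2T)$ elements. Lemma 3.1(b) for the empty set gives
$$\sum_j\beta_{sj}(\omega'_{sj})^{-2}a_ja_j^T\preceq256\Lambda_1^2I.$$
Because $\mu_t=\sum_{s\in\mathcal B(t)}\beta_s$ and the weights increase, it follows that
$$\Big\|\sum_j\frac{\mu_{tj}}{(\omega'_{tj})^2}\,a_ja_j^T\Big\|\le CL\Lambda_1^2. \tag{3.9}$$

Put $g_{tj}=\theta_{tj}u_{tj}$. Then $\tilde u_{tj}=g_{tj}/(\varepsilon\omega'_{tj})$ and $g_t=\sum_{s\in\mathcal B(t)}(g_s-g_{s^-})$. For $t\le T$, we have $s\in\mathcal B(t)$ exactly when $s\le t<s^+$, where $s^+=\min\{2s-s^-,T+1\}$. Therefore
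$$\varepsilon\Sigma_2=\sum_{s=1}^T\sum_j(g_{sj}-g_{s^-j})\sum_{s\le t<s^+}\frac{\langle a_j,w_{t+1}-w_t\rangle}{\omega'_{tj}}.$$
By Abel summation, the innermost sum has absolute value at most
$$\frac1{\omega'_{sj}}\max_{s\le t\le s^+}|\langle a_j,w_t-w_s\rangle|.$$

Apply the Cauchy–Schwarz inequality in $j$ with weights $\mu_{sj}$. The first factor is bounded by (2.2). For the second, apply Lemma 2.2 to the vectors $\big(\sqrt{\mu_{sj}}\langle a_j,w_t\rangle/\omega'_{sj}\big)_j$, $s\le t\le s^+$, using (3.4) and (3.9). The $s$th term is then at most
$$CL^{3/2}\Lambda_1\,(V_s-V_{s^-})^{1/2}\big(\|w_{s^+}\|_2^2-\|w_s\|_2^2\big)^{1/2}$$
in absolute value.

For a fixed value of $s-s^-$, the intervals $(s^-,s]$ are disjoint, and so are the intervals $(s,s^+]$. By the Cauchy–Schwarz inequality and (3.5), these terms sum to at most $CL^{3/2}\Lambda_1\lambda$. Hence $|\Sigma_2|\le C\kappa L^{5/2}/\varepsilon$.

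Together with (3.7) and (3.8), this gives $\delta T\le C\kappa L^3/\varepsilon$, a contradiction for large $C_2$. ∎

**Proof of Theorem 1.1.** If $y=0$, return $0$. Otherwise start with $z=0$ and $R=\lambda\|y\|_2$, and run the procedure of Proposition 3.2 $2\ell$ times. Whenever it returns $\bar x$ with $\mathcal E(\bar x)\le R/2$, replace $(z,R)$ by $(\bar x,R/2)$. Otherwise keep the old pair.

While $R\ge6B\eta$, each run fails with conditional probability at most $1/(4n)$. The probability of $\ell$ such failures is at most $\binom{2\ell}\ell(4n)^{-\ell}\le n^{-\ell}$. Outside this event the final pair satisfies
$$\mathcal E(z)\le R\le\max\{6B\eta,\ 2^{-\ell}\lambda\|y\|_2\}.$$
Return $x^*=z$, and apply Lemma 2.1(a) with $\eta=\lambda\|\zeta\|_2$. ∎

## 4. Arbitrary Signals

Here the algorithm keeps an orthonormal list of residual directions $q$, together with the vectors $A^Tq$. The list is never reset. Each column has total energy at most one along it, and this is the source of the factor $\ell^{2/3}$.

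Let $\varepsilon=1/(6B(B^2+7))$. The state consists of the list, a set $W$ of indices, and a pair $(z,R)$ with $\mathcal E(z)\le R$. We describe a *trial* with parameter $\nu\ge1$, after rescaling to $R=1$. Let
$$\mathcal D=\{x:\ \|x-z\|_1\le B\sqrt k,\ \ \|x_{W^c}\|_1\le\nu\}.$$
For $t=0,1,\dots$, let $\Pi_t$ be the orthogonal projection onto the span of the current list. Let $x_t$ be a minimizer on $\mathcal D$, and $V_t$ the minimum, of
$$F_t(x)=\frac{\|x\|_1}{\sqrt k}+\varepsilon\|(x-z)_W\|_2^2+\frac\varepsilon L\sum_{j\notin W}\phi(x_j/\nu)+\frac{\lambda^2}\varepsilon\|\Pi_t(y-Ax)\|_2^2 .$$
Abandon the trial if $\mathcal D$ is empty or $V_t>\|z\|_1/\sqrt k+B+1$. Otherwise compute
$$r_t=y-Ax_t,\qquad\gamma_t=\|(I-\Pi_t)r_t\|_2.$$
If $\gamma_t=0$, end with $\bar x=x_t$. If not, append $q_t=(I-\Pi_t)r_t/\gamma_t$ to the list. As soon as $\sum_{s\le t}\gamma_s^{-2}\ge\lambda^2/\varepsilon^2$, end with
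$$\bar x=\sum_{s\le t}\gamma_s^{-2}x_s\Big/\sum_{s\le t}\gamma_s^{-2}.$$
The trial *succeeds* if $\mathcal E(\bar x)\le1/2$. Each step uses at most two products. The list lies in $\mathbb R^m$, so it has at most $n$ elements and the trial ends.

**Lemma 4.1.** Let $A$ be admissible.

(a) If $\eta\le\varepsilon R$ and $\|x^0_{W^c}\|_1\le\nu R$, the trial succeeds.

(b) Every trial uses at most $C\tau^{2/3}(e+\nu^2L^4)^{1/3}$ products, where $e=\sum_q\|A_W^Tq\|_2^2$ and the sum is over the directions appended in that trial.

**Proof.** (a) Take $R=1$. By Lemma 2.1(a), $\|x^0-z\|_*\le B$, so $x^0\in\mathcal D$. Also $\sum_{j\notin W}\phi(x^0_j/\nu)\le4L$. Hence
$$V_t\le F_t(x^0)\le\|x^0\|_1/\sqrt k+(B^2+5)\varepsilon,$$
and the trial is not abandoned. Moreover, $\|x_t\|_1/\sqrt k+\lambda\|\Pi_tr_t\|_2\le V_t+\varepsilon$. By orthogonality, the weighted average of the vectors $\gamma_tq_t$ has norm $(\sum\gamma_t^{-2})^{-1/2}\le\varepsilon/\lambda$. Thus $\Psi(\bar x)\le\Psi(x^0)+(B^2+7)\varepsilon$, and this also holds when some $\gamma_t=0$. Lemma 2.1(b) gives $\mathcal E(\bar x)\le1/2$.

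(b) Suppose that the trial computes $r_0,\dots,r_T$. We may assume $T\ge1$. Since $V_0\ge\|z\|_1/\sqrt k-B$, we have $V_T-V_0\le2B+1$. The trial did not end at time $T-1$, so Hölder's inequality gives
$$T^{3/2}\le\Big(\sum_{t<T}\gamma_t^{-2}\Big)^{1/2}\sum_{t<T}\gamma_t\le\frac\lambda\varepsilon\sum_{t<T}\gamma_t. \tag{4.1}$$
Let $\Delta_t=x_{t+1}-x_t$ and $D_j=(\sum_{t<T}\Delta_{tj}^2)^{1/2}$. By strong convexity,
$$V_{t+1}-V_t\ge\frac{\lambda^2}\varepsilon\langle q_t,r_{t+1}\rangle^2+\varepsilon\|(\Delta_t)_W\|_2^2 .$$
Consequently $\sum_{t<T}\langle q_t,r_{t+1}\rangle^2\le C/\lambda^2$ and $\sum_{j\in W}D_j^2\le C$.

Apply Lemma 2.3 to $u=x/\nu$, with $\theta_{tj}=\varepsilon/L$ for $j\notin W$ and $\theta_{tj}=0$ otherwise. It gives
$$\|\mu_T\|_1\le CL^2,\qquad\sum_{j\notin W}D_j^2/\mu_{Tj}\le C\nu^2L^2.$$
Hence $\sum_{j\notin W}D_j\le C\nu L^2$.

Now $\gamma_t=\langle q_t,r_{t+1}\rangle+\langle q_t,A\Delta_t\rangle$, and $\sum_t\langle q_t,a_j\rangle^2\le1$ for each $j$. Therefore
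$$\sum_{t<T}\gamma_t\le\frac{C\sqrt T}\lambda+\sum_jD_j\Big(\sum_{t<T}\langle q_t,a_j\rangle^2\Big)^{1/2}\le C\Big(\frac{\sqrt T}\lambda+\sqrt e+\nu L^2\Big).$$
Substituting into (4.1) proves (b). ∎

**Proof of Theorem 1.2.** If $y=0$, return $0$. Otherwise start with an empty list, $z_0=0$ and $W_0=\emptyset$. Put $R_i=2^{-i}\lambda\|y\|_2$. In phase $i$, run trials with $\nu=1,2,4,\dots$ until one succeeds, say with parameter $\nu_i$ and output $\bar x$. Set
$$z_{i+1}=\bar x,\qquad W_{i+1}=W_i\cup\{j:|\bar x_j|\ge R_i/\nu_i\}.$$
Return the current $z_i$ when $\ell$ phases are complete, when $\nu>2(B+2)\sqrt n$, or when the stated budget of products is exhausted.

Since $\|\bar x_{W_i^c}\|_1\le\nu_iR_i$, we have
$$|W_{i+1}\setminus W_i|\le\nu_i^2,\qquad\|(z_{i+1})_{W_{i+1}^c}\|_2\le R_i. \tag{4.2}$$
Let $J$ be the first index with $J=\ell$ or $\eta>\varepsilon R_J$. It suffices to show that the phases $i<J$ are completed within the budget. Indeed, the output then satisfies $\mathcal E(x^*)\le R_J\le R_\ell+\eta/\varepsilon$, and Lemma 2.1(a) applies. We may assume $J\ge1$.

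For $i<J$, (4.2) and Lemma 2.1(a) give
$$\|x^0_{W_i^c}\|_2\le(B+2)R_i. \tag{4.3}$$
Put $\nu_i^*=\|x^0_{W_i^c}\|_1/R_i\le(B+2)\sqrt n$. By Lemma 4.1(a), phase $i$ succeeds with $\nu_i\le\max\{1,2\nu_i^*\}$.

Let $S$ index the $k$ largest entries of $x^0$. Put $k_i=|S\cap(W_{i+1}\setminus W_i)|$ for $i<J-1$, and $k_{J-1}=|S\setminus W_{J-1}|$. Then $\sum k_i=k$. From (4.3) and $\sigma_k(x^0)\le\sqrt kR_{J-1}$ we obtain
$$\nu_i^*\le(B+2)\sum_{p=i}^{J-1}2^{i-p}\sqrt{k_p}+2^{i-J+1}\sqrt k .$$
Young's convolution inequality and $\ell\le k$ yield $\sum_{i<J}\nu_i^2\le Ck$.

In particular, there are at most $CL\ell$ trials in these phases, and $|W_J|\le Ck$ by (4.2). Directions from different trials are orthogonal, so the numbers $e$ of these trials sum to at most $|W_J|$. By Lemma 4.1(b) and Hölder's inequality, the number of products is at most
$$C\tau^{2/3}\Big((L\ell)^{2/3}k^{1/3}+L^{4/3}\sum_{i<J}\nu_i^{2/3}\Big)\le C(\tau^2k\ell^2)^{1/3}L^{4/3}.\qquad∎$$

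## 5. The Lower Bound

Fix an integer $s\ge2$. Let $\mathcal G_p$ be the law on real $p\times p$ matrices with density proportional to
$$|\det G|^s\exp(-\|G\|_F^2/2).$$
It is invariant under transposition and under orthogonal multiplication on either side. The matrix $GG^T$ is Wishart with $p+s$ degrees of freedom, so the singular values of $G$ are distributed as those of a $p\times(p+s)$ standard Gaussian matrix. For $p\ge2$ and fixed $b\ne0$, we use the known facts
$$\frac{\|b\|_2^2}{\|G^{-1}b\|_2^2}\sim\chi^2_{s+1},\qquad\mathbb E\|G\|\le\sqrt p+\sqrt{p+s},\qquad\mathbb E\|G^{-1}\|\le\frac{e\sqrt{p+s}}s. \tag{5.1}$$
See [19, Theorem 3.2.12] and [13, Propositions 10.1 and 10.2].

**Lemma 5.1.** Let $d\ge20$, $G\sim\mathcal G_d$ and $x=G^{-1}e_1$. If an algorithm uses $N\le d/2$ products with $G$ or $G^T$, then with probability at least $0.8$ its output $\hat x$ satisfies
$$\|\hat x-x\|_2\ge e^{-s-5}\|x\|_2/60 .$$

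**Proof.** By conditioning, assume that the algorithm is deterministic.

Let $M\sim\mathcal G_p$, fix a unit vector $v$, and write $Mv=\beta u$ with $\beta>0$ and $\|u\|_2=1$. Complete $u$ and $v$ to orthogonal matrices $U$ and $V$ depending only on these vectors. Then
$$U^TMV=\begin{pmatrix}\beta&g^T\\0&M'\end{pmatrix}. \tag{5.2}$$
Since $|\det M|=\beta|\det M'|$, the density factorizes. Thus $u,\beta,g,M'$ are independent, $u$ is uniform on the sphere, $\beta^2\sim\chi^2_{p+s}$, $g$ is standard Gaussian, and $M'\sim\mathcal G_{p-1}$. A product with $M^T$ gives the transposed decomposition.

We reveal extra information so that, after $t$ products,
$$G=K_t+U_tG_tV_t^T,\qquad V_t^Tx=G_t^{-1}b_t.$$
Here $K_t,U_t,V_t,b_t$ are known, $U_t$ and $V_t$ have $p=d-t$ orthonormal columns, and $G_t\sim\mathcal G_p$ is independent of everything revealed. Initially $G_0=G$ and $b_0=e_1$. The next product is determined by one product with $G_t$ or $G_t^T$. Reveal everything in the corresponding decomposition (5.2) except $M'=G_{t+1}$. Block elimination restores the displayed form.

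We claim that, conditionally on the past,
$$\mathbb E\|b_{t+1}\|_2^{-2}\le\frac{p+s}{p-5}\,\|b_t\|_2^{-2}. \tag{5.3}$$
For a product with $G_t$, the vector $b_{t+1}$ is the projection of $b_t$ onto a uniformly random hyperplane. The exact factor is then $(p-2)/(p-3)$.

For a product with $G_t^T$, write $b_t=(a,b)\in\mathbb R\times\mathbb R^{p-1}$ in the basis chosen for the query. Then $b_{t+1}=b-ag/\beta$. A noncentral variable $\chi_r^2(\xi)$ is distributed as $\chi^2_{r+2K}$, with $K$ Poisson of mean $\xi/2$. Hence, for $r\ge5$,
$$(r-4+\xi)\,\mathbb E\frac1{\chi^2_r(\xi)}=\mathbb E\frac{r-4}{r-2+2K}+\mathbb E\frac{2K}{r-4+2K}\le1 .$$
Using this with $r=p-1$, and then convexity of the reciprocal, we get
$$\mathbb E\big[\|b_{t+1}\|_2^{-2}\,\big|\,\beta\big]\le\frac1{\|b\|_2^2+a^2(p-5)/\beta^2}\le\frac{\|b\|_2^2+a^2\beta^2/(p-5)}{\|b_t\|_2^4}.$$
Since $\mathbb E\beta^2=p+s$, (5.3) follows.

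As $p-5\ge d/4$, iteration gives $\mathbb E\|b_N\|_2^{-2}\le e^{2(s+5)}$. Put $x'=V_N^Tx$. By (5.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\frac{\|x\|_2}{\|x'\|_2}\le\Big(\frac{s+1}{s-1}\Big)^{1/2}e^{s+5}\le\sqrt3\,e^{s+5}.$$
So $\|x'\|_2\ge e^{-s-5}\|x\|_2/30$, except with probability less than $0.06$.

Given all revealed information, $x'$ is spherically symmetric in dimension at least $10$, and $V_N^T\hat x$ is fixed. The inequality $\|V_N^T\hat x-x'\|_2<\|x'\|_2/2$ requires the squared cosine of their angle to exceed $3/4$. By Markov's inequality this has probability at most $2/15$. Finally, $0.06+2/15<0.2$. ∎

**Proof of Theorem 1.3.** *Upper bound.* By Lemma 2.1(a), any $2k$ columns of $A$ are linearly independent. Almost surely the same is true of $\Gamma A$, where $\Gamma$ is a $2k\times m$ Gaussian matrix. So $2k$ products and an exhaustive search recover $x^0$ exactly. This settles the case $\tau>k$, in which $N_0=k$.

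Let $\tau\le k$. Since $\|y\|_2\le\sqrt k\|x^0\|_2$, it suffices to apply Theorem 1.1 or 1.2 with
$$\ell'=\ell+\lceil\log_2(C\tau\sqrt k)\rceil\le CL\ell.$$
If $\ell'>k$, the bound $2k\le2(\tau^2k\ell'^2)^{1/3}$ replaces Theorem 1.2. Hence $N^*\le CN_0L^{12}$.

*Lower bound.* Fix an admissible $(m-k)\times(n-k)$ matrix $A_1$, and let $S=\{1,\dots,k\}$. Suppose that the $k\times k$ matrix $A_0$ has columns of norm at most one and $\|A_0^{-1}\|\le\tau$. Then $A=\operatorname{diag}(A_0,A_1)$ is admissible. Indeed, for $x=(u,v)$, the triangle inequality in $\mathbb R^2$ gives
$$\|x_{[k]}\|_2\le\big(\|u\|_2^2+\|v_{[k]}\|_2^2\big)^{1/2}\le\tau\|Ax\|_2+\rho\,\sigma_k(v)/\sqrt k,$$
and $\sigma_k(v)\le\sigma_k(x)$.

Let $d=\lfloor c_0N_0\rfloor$, with a small absolute constant $c_0$. The instances $A_0=\pm I$, $y=e_1$ show that $N^*\ge1$, so we may assume $d\ge20$. Take $s=\min\{d,\lfloor\ell/2\rfloor\}$ and $G\sim\mathcal G_d$. Let $Q$ be the orthogonal $k\times k$ cosine transform, whose entries satisfy $Q_{ij}^2\le2/k$. Define
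$$\vartheta=\frac{80\sqrt d}{\tau s},\qquad A_0=\operatorname{diag}\big(\vartheta G,\tfrac12I_{k-d}\big)\,Q,\qquad x^0=\big(Q^T(G^{-1}e_1,0),\,0\big).$$
The data $y=\vartheta e_1$ do not depend on $G$. Each product with $A$ or $A^T$ is simulated by one product with $G$ or $G^T$.

By (5.1) and Markov's inequality, with probability at least $0.9$,
$$\|(\vartheta G)^{-1}\|\le\tau,\qquad\|\vartheta G\|\le\frac{4000\,d}{\tau s}\le\frac{4000}\tau\max\Big\{1,\frac{3d}\ell\Big\}.$$
On this event $\|A_0^{-1}\|\le\tau$, since $\tau\ge2$. For small $c_0$ we have $\|A_S\|\le\Lambda$, since $d\le c_0\tau\Lambda\ell$ and $\tau\Lambda\ge4000$. The squared column norms of $A_0$ are at most
$$\frac{2d}k\|\vartheta G\|^2+\frac14\le1,$$
since $d\le c_0k$ and $d^3\le c_0^3\tau^2k\ell^2$.

The instance is therefore valid with probability at least $0.9$, and a correct algorithm succeeds on it with probability at least $0.6$. On the other hand, $e^{-s-5}/60>2^{-\ell}$ for $s\le\ell/2$ and $\ell\ge50$. By Lemma 5.1, an algorithm with at most $d/2$ products succeeds with probability at most $0.2$. Thus $N^*>d/2\ge cN_0$. ∎
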